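# Limits of the Signed Area and Volume Terms for Securing Large Formations under Heterogeneous Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

One distance robot and $n$ bearing robots form a simplex in $\mathbb R^n$ by gradient control, and the distance robot also penalizes the squared error in signed area or volume. In the plane, this term was proposed for removing the flipped moving formations that occur at large size. We construct shapes for which, at large size, every value of its gain fails: either the target is unstable or a flipped moving formation is stable. Such triangles exist whenever the two bearing gains differ, and for thin triangles we find the exact threshold. For tetrahedra with prescribed legs, such shapes exist exactly when the bearing gains are not proportional to the legs. With proportional gains, every large triangle or tetrahedron can be made the only stable steady state that keeps a prescribed clearance around the distance robot.

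## 1 Introduction

Robots with different sensors cannot all monitor the same constraints. When each of them descends its own potential, the team is no longer a gradient system, and a control term that helps one robot can harm the formation.

The signed area term was introduced in [1] to distinguish a distance-based formation from its mirror image. Suitable gains for hierarchical formations were found in [2, 6, 9], and signed volumes specify spatial shapes in [5, 7]. In the hierarchical planar systems a poor gain can create incorrect equilibria, but the target remains locally stable. For general directed distance-based formations, local stability can depend on the target [10]. Small disagreements about the desired distances are also known to cause persistent motion [8].

The closest work is that of Chan, Jayawardhana and Garcia de Marina on one distance robot and two bearing robots, the (**1D2B**) setup. They showed in [3] that a flipped formation moving at constant velocity can be attractive once the desired distances exceed a threshold proportional to $(K_{\rm b}/K_{\rm d})^{1/3}$, where $K_{\rm b}$ and $K_{\rm d}$ are the bearing and distance gains. In [4] they added the signed area term and gave gains that remove these formations at any size. Their analysis assumes an isosceles triangle and a common bearing gain. Their simulations suggest that general triangles can be treated as well.

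We show where this remedy stops working. We call the edges at the distance robot *legs*.

1. **Triangles.** Let $r>1$ be the ratio of the legs, and let $\kappa$ be the gain of the nearer bearing robot divided by that of the farther one. Consider triangles that are sufficiently thin and then sufficiently large. No area gain works if $\kappa r(2-r)>2r-1$, and some area gain works if the inequality is reversed (Theorem 1). The case $r=\kappa=1$ of [4] lies on the boundary of the failure region.
2. **Tetrahedra.** All large tetrahedra with prescribed leg proportions can be secured if and only if the bearing gains are proportional to the legs (Theorem 2). With a common bearing gain, the equal-leg assumption of [4] is therefore exactly what is needed in space.

The negative results allow arbitrary ratios between the distance gains, and they rule out almost global convergence. The positive results concern steady states with a prescribed clearance, and we do not infer global convergence from them. The proofs use the classical ideas of right half-plane zeros and positive realness. The new observation is that the target and its mirror image are governed by the same transfer function, with opposite signs of feedback.

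Sections 2 and 3 set up the model, and Section 4 analyzes nearly flat shapes. Triangles are treated in Section 5 and tetrahedra in Section 6. Section 7 gives a numerical example and Section 8 concludes.

**Notation.** The open right half-plane is $\mathbb C_+$ and its closure is $\overline{\mathbb C}_+$. The all-ones vector is $\mathbf 1$. A star marks the value of a quantity at the target. AM–GM is the inequality of arithmetic and geometric means.

## 2 Preliminaries

### 2.1 Robot configurations

The distance robot R0 and the bearing robots R1, …, R$n$ have positions $p_0,\dots,p_n\in\mathbb R^n$, where $n\ge2$. For $1\le j\le n$, let

$$z_j=p_j-p_0,\qquad d_j=\|z_j\|,\qquad g_j=z_j/d_j,\qquad e_j=d_j^2-(d_j^\star)^2.$$

A *target* $z^\star$ consists of $n$ linearly independent links $z_j^\star$.

### 2.2 Signed volume of a simplex

The signed volume is $A=\det[z_1\cdots z_n]/n!$, which is the signed area for $n=2$. Put $P=A/A^\star$ and $N=\sum_j\partial A/\partial z_j$.

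When $A\neq0$, let $y_1,\dots,y_n$ be the dual basis, so that $y_i^\top z_j=\delta_{ij}$, and let $y=\sum_jy_j$. Then $\partial A/\partial z_j=Ay_j$ and $N=Ay$. Differentiating $z_i^\top y=1$ gives $\partial y/\partial z_j=-y_jy^\top$.

## 3 The (1D$n$B) Setup with a Signed Volume Constraint

Take distance gains $k_j>0$, bearing gains $K_j>0$, and a volume gain $K_{\rm A}\ge0$. Robot R0 descends $V=\frac14\sum_jk_je_j^2+K_{\rm A}(A-A^\star)^2$, and the closed loop is

$$\dot p_0=u:=\sum_jk_je_jz_j+2K_{\rm A}(A-A^\star)N,\qquad \dot p_j=-K_j(g_j-g_j^\star).\tag{1}$$

For $n=2$, $k_j=K_{\rm d}$ and $K_j=K_{\rm b}$, this is the system of [4]. With $\rho=2K_{\rm A}(A^\star)^2$, we have $u=\sum_jk_je_jz_j+\rho P(P-1)y$ whenever $A\ne0$. Since $A$ is affine in $p_0$, the Hessian of $V$ in $p_0$ is

$$H=\Big(\sum_jk_je_j\Big)I+M+2K_{\rm A}NN^\top,\qquad M=2\sum_jk_jz_jz_j^\top.\tag{2}$$

Both $u$ and $H$ are polynomial in $z$. When $A\ne0$, we have $M^{-1}=\sum_jy_jy_j^\top/(2k_j)$.

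### 3.1 Securing a shape

At a *steady state* all robots have a common velocity. As in [4], it is an *equilibrium configuration* if this velocity is zero and a *moving configuration* otherwise. We call it *stable* if the Jacobian of the link dynamics is Hurwitz, and *unstable* if that Jacobian has an eigenvalue in $\mathbb C_+$.

Fix a clearance $r_0>0$, which may be arbitrarily small.

- The gains *secure* a target if the target is stable, there is no other equilibrium configuration, and every moving configuration with all $d_j\ge r_0$ is unstable.
- The gains *fail* if the target is unstable, or if there is a stable moving configuration with all $d_j\ge d_j^\star/2$.

Failure excludes almost global convergence. In the first case, the center-stable manifold theorem shows that only a null set of initial conditions converges to the target. In the second case, an open set converges elsewhere.

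**Definition.** Let the bearing gains be given.

- A shape $z^\star$ is *securable* if there are distance gains such that, for every sufficiently large $\ell$, some $K_{\rm A}$ secures $\ell z^\star$.
- It is *unsecurable* if there is a constant $C$ such that the gains fail for $\ell z^\star$ whenever $\ell^3\min_jk_j\ge C$ and $K_{\rm A}\ge0$.

An unsecurable shape is thus subject to a cube-root size limit of the kind found in [3], whatever the volume gain.

Dividing lengths and time by $\ell$ replaces the target $\ell z^\star$ by $z^\star$ and makes the substitution

$$(k_j,\ K_{\rm A},\ K_j,\ r_0)\ \mapsto\ (\ell^3k_j,\ \ell^{2n-1}K_{\rm A},\ K_j,\ r_0/\ell).\tag{3}$$

We use (3) to keep the target fixed.

### 3.2 Steady states and their linearization

The first proposition extends the planar description in [3, 4].

**Proposition 1.** *Let $v$ solve $v^\top g_j^\star=1/K_j$ for all $j$, and put*

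$$w=\frac{2v}{\|v\|^2},\qquad Q=I-\frac{2vv^\top}{\|v\|^2}.$$

*The moving configurations are the configurations $z_j=x_jQz_j^\star$, with $x_j>0$, that satisfy*

$$k_je_j=y_j^\top w-\rho P(P-1)\,y_j^\top y,\qquad j=1,\dots,n.\tag{4}$$

*They have velocity $w$, with $\|w\|\le2K_1$, and $P=-\prod_jx_j$. The equilibrium configurations are the configurations $z_j=x_jz_j^\star$, with $x_j>0$, that satisfy (4) with $w$ replaced by $0$.*

*Proof.* A common velocity $w'$ requires $g_j=g_j^\star-w'/K_j$. If $w'=0$, the bearings are correct. Otherwise $\|g_j\|=1$ gives $2K_jw'^\top g_j^\star=\|w'\|^2$ for all $j$. Hence $w'=w$ and $g_j=Qg_j^\star$, and $w=K_1(g_1^\star-Qg_1^\star)$ gives the norm bound. The remaining condition is $u=w'$. Multiplying it by $y_j^\top$ gives (4). ∎

**Proposition 2.** *At a steady state, put $\beta_j=K_j/d_j$ and*

$$E_j(s)=\frac{sI+\beta_jg_jg_j^\top}{s+\beta_j},\qquad W_j=k_je_jI+\rho P(2P-1)yy_j^\top-\rho P(P-1)y_jy^\top.$$

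*The characteristic polynomial of the link dynamics is*

$$\chi(s)=\prod_j(s+\beta_j)^{n-1}\det D(s),\qquad D(s)=sI+M+\sum_jW_jE_j(s).$$

*At the target, with $q(s)=\sum_jE_j(s)y_j$,*

$$\det D(s)=\det(sI+M)\,\big(1+\rho\,q(s)^\top(sI+M)^{-1}y\big).\tag{5}$$

*Proof.* Section 2.2 gives $U_j:=\partial u/\partial z_j=2k_jz_jz_j^\top+W_j$. The Jacobian is

$$-\operatorname{diag}\big(\beta_j(I-g_jg_j^\top)\big)-(\mathbf 1\otimes I)[U_1\cdots U_n].\tag{6}$$

The block $sI+\beta_j(I-g_jg_j^\top)$ has determinant $s(s+\beta_j)^{n-1}$ and inverse $E_j(s)/s$. The matrix determinant lemma and $z_j^\top E_j=z_j^\top$ now give $\chi$. At the target $W_j=\rho yy_j^\top$, which gives (5). ∎

Note that $\|E_j(s)\|\le1$ on $\overline{\mathbb C}_+$. Also $H=\sum_jU_j$, which equals $M+\sum_jW_j$ whenever $A\neq0$.

Let $\mathcal C=\{z: z_j=x_jQz_j^\star,\ x_j\ge0\}$ be the closed cone of flipped configurations.

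**Lemma 1.** *Fix the target and all gains. Suppose that $H$ has a negative eigenvalue at every zero of $u$ in $\mathcal C$. If the $k_j$ and $K_{\rm A}$ are multiplied by $\ell^3$, with $\ell$ sufficiently large, then every moving configuration with all $d_j\ge r_0/\ell$ is unstable.*

*Proof.* In terms of the original gains, such a configuration satisfies $u=w/\ell^3$. Since $P<0$ and $\|y\|=O(\ell)$, multiplication by $y^\top$ gives $\sum_jk_je_j\le O(\ell^{-2})$. These configurations are therefore uniformly bounded.

If the claim were false, a sequence of counterexamples with $\ell\to\infty$ would converge to a zero of $u$ in $\mathcal C$. As $\beta_j=O(\ell)$, their Jacobians (6), divided by $\ell^3$, converge to $-(\mathbf 1\otimes I)[U_1\cdots U_n]$. This matrix sends $\mathbf 1\otimes\xi$ to $-\mathbf 1\otimes H\xi$, so it has a positive eigenvalue. Continuity of eigenvalues gives a contradiction. ∎

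## 4 Analysis on Nearly Flat Shapes

Fix the bearing gains and a unit vector $\nu$. A *flat model* consists of affinely independent points $\bar z_1,\dots,\bar z_n\in\nu^\perp$ with $\|\bar z_j\|=d_j^\star$ and

$$\sum_j\alpha_j\bar z_j=0,\qquad\sum_j\alpha_j=1,\qquad\alpha_j\ne0\ \text{ for all }j.$$

For small $h>0$, we lift it to a target with the same legs:

$$z_j^\star=\sqrt{1-h^2/(d_j^\star)^2}\;\bar z_j+h\nu.$$

Define

$$m=\frac1{\operatorname{tr}\big((M^\star)^{-1}\big)},\qquad\gamma=\frac{\rho}{mh^2},\qquad F(s)=\sum_j\frac{\alpha_js}{s+\beta_j^\star}.$$

The normalized gain $\gamma$ is proportional to $K_{\rm A}$. The function $F$ depends on neither $h$ nor the gains of R0, and it satisfies $F(0)=0$ and $F(\infty)=1$.

A statement holds *in the flat regime* if, for some $h_0>0$, it holds whenever $h\le h_0$ and $h^3\min_jk_j\ge1/h_0$. The symbol $o(1)$ refers to $h_0\to0$, uniformly in the distance gains and in $s\in\overline{\mathbb C}_+$.

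**Proposition 3.** *We have $y^\star=\nu/h$. In the flat regime,*

$$hy_j^\star=\alpha_j\nu+o(1),\qquad m(M^\star)^{-1}=\nu\nu^\top+o(1),\qquad m/k_j=O(h^2),\qquad mh\to\infty.$$

*Proof.* The first claim follows from $\nu^\top z_j^\star=h$. With $\nu$ as the last coordinate vector, write $[z_1^\star\cdots z_n^\star]=\operatorname{diag}(I,h)Z_h$. Then $Z_h$ tends to an invertible matrix $Z_0$ with $Z_0\alpha=\nu$. The vectors $hy_j^\star$ are the rows of $Z_h^{-1}\operatorname{diag}(hI,1)$, which tends to $\alpha\nu^\top$.

Next, $m(M^\star)^{-1}$ is a convex combination of the orthogonal projections onto the $y_j^\star$, and each of these tends to $\nu\nu^\top$. The last two claims follow from $1/m=\sum_j\|y_j^\star\|^2/(2k_j)$. ∎

### 4.1 The desired configuration

**Lemma 2.** *The following hold in the flat regime.*

1. *Fix $\gamma_0>0$. If $F(\mathbb C_+)$ contains $[-1/\gamma_0,0]$, the target is unstable for all $\gamma\ge\gamma_0$.*
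2. *Fix $\gamma>0$. If $1+\gamma F$ has no zero in $\overline{\mathbb C}_+$, the target is stable.*

*Proof.* By (5), the eigenvalues in $\overline{\mathbb C}_+$ are the zeros of $1+\gamma T$, where

$$T(s)=\sum_j(hy_j^\star)^\top E_j(s)\;m(sI+M^\star)^{-1}\nu.$$

By Proposition 3, the smallest eigenvalue of $M^\star$ is $m(1+o(1))$, with unit eigenvector tending to $\nu$. The other eigenvalues, divided by $m$, tend to infinity. Hence $m(sI+M^\star)^{-1}=\frac m{s+m}\nu\nu^\top+o(1)$. Since $\nu^\top g_j^\star=O(h)$, we obtain

$$T(s)=\frac m{s+m}F(s)+o(1),\qquad m\to\infty.\tag{7}$$

If statement 1 were false, we could take counterexamples with $h_0\to0$ and $1/\gamma\to t\in[0,1/\gamma_0]$. The functions $1/\gamma+T$ would have no zeros in $\mathbb C_+$. They converge locally uniformly to $t+F$, which is nonconstant and has a zero there. This contradicts Hurwitz's theorem.

If statement 2 were false, we could take zeros $s\in\overline{\mathbb C}_+$ of $1+\gamma T$ with $h_0\to0$. By (7), a finite limit point would be a zero of $1+\gamma F$. If instead $|s|\to\infty$, then $F(s)\to1$. Since $\operatorname{Re}\frac m{s+m}\ge0$, we get $\operatorname{Re}(1+\gamma T(s))\ge1-o(1)$, again a contradiction. ∎

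### 4.2 Moving configurations

**Lemma 3.** *The following hold in the flat regime.*

1. *Fix $\gamma_1<1$ and suppose that $\operatorname{Re}F\le1$ on $\overline{\mathbb C}_+$. For every $\gamma\in[0,\gamma_1]$ there is a stable moving configuration with $x_j=1+o(1)$.*
2. *Fix $\gamma>1$. At any zero of $u$ in $\mathcal C$ with $x_j=1+o(1)$, the matrix $H$ has a negative eigenvalue.*

*Proof.* On the interior of $\mathcal C$ we have $y_j=Qy_j^\star/x_j$. Let $R_j(x)$ be the right-hand side of (4). For $x\in[\frac12,\frac32]^n$, Proposition 3 gives

$$y_j^\top w=O(1/h)=o(m),\qquad R_j(x)=O(m)=O(h^2k_j).$$

The continuous map with components $\big(1+R_j(x)/(k_j(d_j^\star)^2)\big)^{1/2}$ therefore sends this cube into itself. Brouwer's theorem gives a solution of (4), and it has $x_j=1+O(h^2)$.

Now consider this configuration, or a zero of $u$ as in statement 2. The latter satisfies (4) with $w$ replaced by $0$. In both cases,

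$$P=-1+o(1),\qquad hy_j=\alpha_jQ\nu+o(1),\qquad hy=Q\nu+o(1).$$

Equation (4) gives $k_je_j/m=-2\gamma\alpha_j+o(1)$. With $\Pi=Q\nu\nu^\top Q$, it follows that

$$W_j/m=\gamma\alpha_j(-2I+3\Pi-2\Pi)+o(1).$$

We also have $\sqrt m\,M^{-1/2}=\Pi+o(1)$ and $\Pi E_j\Pi=\frac s{s+\beta_j^\star}\Pi+o(1)$. Since $\Pi(\Pi-2I)=-\Pi$, we conclude that

$$M^{-1/2}D(s)M^{-1/2}=sM^{-1}+I-\gamma F(s)\Pi+o(1),\tag{8}$$

$$M^{-1/2}HM^{-1/2}=I-\gamma\Pi+o(1).\tag{9}$$

In statement 1, the Hermitian part of (8) is at least $(1-\gamma_1-o(1))I$ on $\overline{\mathbb C}_+$. Thus $D$ is nonsingular there, and the configuration is stable by Proposition 2. Statement 2 follows from (9). ∎

The target is governed by $1+\gamma F$ and its mirror image by $1-\gamma F$. This gives our criterion.

**Corollary 1.** *Suppose that*

- *for some $\beta_0>0$, we have $\alpha_j(\beta_j^\star-\beta_0)\ge0$ for all $j$, and*
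- *for some $\gamma_0\in(0,1)$, the set $F(\mathbb C_+)$ contains $[-1/\gamma_0,0]$.*

*Then the lifted shape is unsecurable for every sufficiently small $h$. Moreover, at large size there is an interval of gains $K_{\rm A}$ on which the target is unstable while a flipped moving configuration is stable.*

*Proof.* Since $\sum_j\alpha_j=1$,

$$F(s)=\frac s{s+\beta_0}-\sum_j\alpha_j(\beta_j^\star-\beta_0)\frac s{(s+\beta_0)(s+\beta_j^\star)}.\tag{10}$$

For $a,b>0$ and $s\in\overline{\mathbb C}_+\setminus\{0\}$, the number $s/((s+a)(s+b))=(s+a+b+ab/s)^{-1}$ has positive real part. Hence $\operatorname{Re}F\le1$ on $\overline{\mathbb C}_+$.

Choose $\gamma_1\in(\gamma_0,1)$. Lemma 3 gives failure for $\gamma\le\gamma_1$, and Lemma 2 gives failure for $\gamma\ge\gamma_0$. For fixed $h\le h_0$, the scaling (3) yields the claim with $C=1/(h_0h^3)$. ∎

## 5 Thin Triangles

Let $n=2$ and $d_1^\star<d_2^\star$. Place $\bar z_1$ and $\bar z_2$ on the same ray, so that

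$$(\alpha_1,\alpha_2)=\frac{(d_2^\star,\,-d_1^\star)}{d_2^\star-d_1^\star}.$$

The lift has vertex angle $\theta^\star=\arcsin(h/d_1^\star)-\arcsin(h/d_2^\star)$ at R0. Up to isometry, the lifts cover all triangles with these legs and a small vertex angle. Direct calculation gives

$$F(s)=\frac{s(s-\omega)}{(s+\beta_1^\star)(s+\beta_2^\star)},\qquad\omega=\frac{K_1-K_2}{d_2^\star-d_1^\star}.$$

The zero $\omega$ has a simple interpretation. A strong area term keeps R0 near the line through R1 and R2. If this line tilts, both bearing robots see the same error. When the nearer robot corrects faster, the line tilts further.

For $t\ge0$, the equation $F(s)=-t$ on $\overline{\mathbb C}_+$ is

$$(1+t)s^2+\big(t(\beta_1^\star+\beta_2^\star)-\omega\big)s+t\beta_1^\star\beta_2^\star=0.\tag{11}$$

For the converse direction we must also control the steady states far from the target and its mirror image.

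**Lemma 4.** *Let $k_1=k_2=1$ and fix $\gamma>1$. For sufficiently small $h$, the target is the only equilibrium configuration, and $H$ has a negative eigenvalue at every zero of $u$ in $\mathcal C$.*

*Proof.* Here $m=O(h^2)$ and $|A^\star|$ is of order $h$, so $K_{\rm A}=O(h^2)$. With correct or flipped bearings, $u=0$ is equivalent to

$$e_1d_1+c\,(d_2-d_1\cos\theta^\star)=0,\qquad e_2d_2+c\,(d_1-d_2\cos\theta^\star)=0,\tag{12}$$

where $c=\frac12K_{\rm A}(d_1d_2\mp d_1^\star d_2^\star)$ and the upper sign is for correct bearings. These equations give

$$\max_j|e_jd_j|=O\big(h^2(1+\max_jd_j^3)\big).$$

Their nonnegative solutions are therefore bounded and approach $\{0,d_1^\star\}\times\{0,d_2^\star\}$ as $h\to0$.

*Equilibrium configurations.* On a fixed small neighborhood of $(d_1^\star,d_2^\star)$, the left side of (12) is $C^1$-close to $(e_1d_1,e_2d_2)$ and hence injective. The target is the only solution there.

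Near the other three points, $c<0$ and the shorter link has $e_j<0$. In the equation for that link, the first term is negative and the second is nonpositive. No solution with positive lengths exists there.

*Zeros in $\mathcal C$.* Multiplying all gains of R0 by one positive factor changes neither $\gamma$, nor the zeros of $u$, nor the signature of $H$. Lemma 3 therefore applies near $(d_1^\star,d_2^\star)$.

Near the other three points, one link tends to zero and $e_1+e_2\le-(d_1^\star)^2+o(1)$. By (2), $H$ is negative on a vector orthogonal to the other link. ∎

**Theorem 1.** *Let $n=2$ and fix the legs and bearing gains, with $r=d_2^\star/d_1^\star>1$ and $\kappa=K_1/K_2$. Every triangle with these legs and a sufficiently small vertex angle is*

1. *unsecurable if $\kappa r(2-r)>2r-1$;*
2. *securable, with equal distance gains, if $\kappa r(2-r)<2r-1$.*

*In particular, whenever the two bearing gains differ, there are unsecurable triangles with leg ratio arbitrarily close to one.*

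*Proof.* The inequality $\omega>\beta_1^\star+\beta_2^\star$ reads $\kappa-1>(r-1)(\kappa+1/r)$. This is equivalent to the condition in statement 1.

If it holds, then $\beta_1^\star>\beta_2^\star$, so the first hypothesis of Corollary 1 holds with $\beta_0=\beta_2^\star$. Choose $\gamma_0$ strictly between $(\beta_1^\star+\beta_2^\star)/\omega$ and $1$. For $0\le t\le1/\gamma_0$, the roots of (11) have positive sum, so one lies in $\mathbb C_+$. Corollary 1 gives statement 1.

In statement 2, choose $\gamma>1$ with $\gamma\omega<\beta_1^\star+\beta_2^\star$. At $t=1/\gamma$, all coefficients of (11) are positive, so $1+\gamma F$ has no zero in $\overline{\mathbb C}_+$. Fix a small $h$, take the gains of Lemma 4, and multiply those of R0 by $\ell^3$. For large $\ell$, the target is stable by Lemma 2. Lemmas 4 and 1, together with (3), give the other two requirements.

Finally, if the bearing gains differ, label the robots so that $\kappa>1$. The condition in statement 1 then holds for all $r>1$ sufficiently close to $1$. ∎

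## 6 Tetrahedra

### 6.1 Bearing gains not proportional to the legs

**Lemma 5.** *Let $n\ge3$, and prescribe legs and bearing gains for which the ratios $\beta_j^\star=K_j/d_j^\star$ are not all equal. Then some simplex with these legs is unsecurable.*

*Proof.* Order the robots so that $\beta_1^\star\ge\dots\ge\beta_n^\star$. We construct a flat model with

$$\alpha_1=L,\qquad\alpha_n=-X,\qquad\alpha_j=-\epsilon\ \ (2<j<n),\qquad\alpha_2=1-L+X+(n-3)\epsilon,$$

where $L$ and $X$ are large and $\epsilon>0$ is small.

The first hypothesis of Corollary 1 holds with $\beta_0=\beta_2^\star$. By (10),

$$F(\beta_2^\star)=\frac12-\sum_j\frac{\alpha_j(\beta_j^\star-\beta_2^\star)}{2(\beta_j^\star+\beta_2^\star)}.$$

Since $\beta_1^\star>\beta_n^\star$, this is below $-2$ once $L$ and $X$ are both large. As $F(\infty)=1$, the intermediate value theorem gives the second hypothesis with $\gamma_0=\frac12$.

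It remains to realize the $\alpha_j$. First set $\epsilon=0$, and take a large $L$ with $L-1\ne Ld_1^\star/d_n^\star$. The function

$$\phi(X)=|1-L+X|\,d_2^\star-|Ld_1^\star-Xd_n^\star|$$

is negative at $X=L-1$ and positive at $X=Ld_1^\star/d_n^\star$. Between these two large values there is an $X$ with $0<\phi(X)<2\min(Ld_1^\star,Xd_n^\star)$.

These are the strict triangle inequalities for the lengths $|\alpha_j|d_j^\star$, $j\in\{1,2,n\}$. Hence a plane in $\nu^\perp$ contains pairwise nonparallel vectors $\bar z_1,\bar z_2,\bar z_n$ of the prescribed lengths with

$$\alpha_1\bar z_1+\alpha_2\bar z_2+\alpha_n\bar z_n=0.$$

If $n>3$, choose the remaining $\bar z_j\in\nu^\perp$ with their prescribed lengths, orthogonal to this plane and to each other. The left side of the last display, as a map from a product of three spheres to $\nu^\perp$, has surjective derivative because the three vectors are nonparallel. By the implicit function theorem, a small change of these vectors achieves $\sum_j\alpha_j\bar z_j=0$ for small $\epsilon>0$.

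The $\bar z_j$ still span $\nu^\perp$, so their only linear relations are the multiples of $\alpha$. Since $\sum_j\alpha_j=1$, they are affinely independent. All $\alpha_j$ are nonzero, and Corollary 1 applies. ∎

### 6.2 Proportional gains: equilibrium configurations

From now on, suppose that $\beta_j^\star=\beta$ for all $j$.

**Proposition 4.** *If $k_j=k/(d_j^\star)^2$ with $k>0$, the target is stable for every $K_{\rm A}\ge0$.*

*Proof.* At the target $My=2k\sum_jg_j/d_j$, so $q(s)=\big(sI+\frac\beta{2k}M\big)y/(s+\beta)$. Let $m_i>0$ be the eigenvalues of $M$, and let $c_i$ be the coordinates of $y$ in an orthonormal eigenbasis. The second factor of (5), multiplied by $s+\beta$, is

$$s+\beta+\rho\sum_ic_i^2\,\frac{s+\beta m_i/(2k)}{s+m_i}.$$

Each fraction has positive real part on $\overline{\mathbb C}_+$, so the expression does not vanish there. ∎

Now let $n\in\{2,3\}$. Let $\mu$ be the smallest eigenvalue of $\sum_jz_j^\star z_j^{\star\top}$, and choose

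$$k_j=1/(d_j^\star)^2,\qquad\rho=12\mu.\tag{13}$$

Write $t_j=x_j^2$ and $\varepsilon_j=t_j-1=k_je_j$. Put $S=\sum_j\varepsilon_j$ and $\sigma=|P|=\prod_jx_j$. For $n=2$, we append $t_3=1$ and $\varepsilon_3=0$ in the scalar inequalities below.

**Lemma 6.** *With the gains (13), the target is the only equilibrium configuration.*

*Proof.* At an equilibrium, $f:=\sum_j\varepsilon_jz_j=\rho\sigma(1-\sigma)y$. Since $f^\top y=S$ and $\|f\|^2\ge\mu\sum_jt_j\varepsilon_j^2$,

$$\sum_jt_j\varepsilon_j^2\le12\sigma(1-\sigma)S.\tag{14}$$

Suppose that some $\varepsilon_j\ne0$, so that the right side is positive. By AM–GM, $\sigma\ge1$ implies $S\ge0$. We must therefore have $\sigma<1$ and $S>0$.

Let $a>0$ be the sum of the positive $\varepsilon_j$. There are at most two of them, so convexity bounds the left side of (14) below by $a^2(2+a)/4$. The negative $\varepsilon_j$ sum to $S-a$, which gives $\sigma^2\ge(1+a)(1+S-a)$.

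Put $\delta=1-\sigma^2$ and $b=4\sigma(1-\sigma)$. The last inequality reads $(1+a)S\le a^2-\delta$. Substituting both bounds in (14) gives

$$a^2+3a+2+\frac{12b\delta}{a^2}\le12b.\tag{15}$$

Apply AM–GM to the six terms $a^2$, $\frac32a$, $\frac32a$, $2$, $6b\delta/a^2$, $6b\delta/a^2$. The left side of (15) is at least $6(162\,b^2\delta^2)^{1/6}$. This exceeds $12b$, because

$$\frac{b^4}{\delta^2}=\frac{256\sigma^4(1-\sigma)^2}{(1+\sigma)^2}\le64\sigma^3(1-\sigma)^2\le\frac{64\cdot108}{3125}<\frac{162}{64}.$$

This contradicts (15). ∎

### 6.3 Proportional gains: moving configurations

**Lemma 7.** *With the gains (13), $H$ has a negative eigenvalue at every zero of $u$ in $\mathcal C$.*

*Proof.* If exactly one link vanishes, then $A=0$ and $N$ is nonzero and orthogonal to the other links. Hence $u\ne0$.

If at least two links vanish, then $N=0$. The equation $u=0$ forces any remaining link to have $t_j\in\{0,1\}$. Thus $S\le-2$ and $\operatorname{rank}M\le1$, and (2) gives a negative eigenvalue.

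Suppose now that all $x_j>0$ and, for a contradiction, that $H\succeq0$. With $\lambda=\rho\sigma(1+\sigma)$, the equation $u=0$ gives

$$\varepsilon_j=-\lambda\,y_j^\top y,\qquad S=-\lambda\|y\|^2<0.\tag{16}$$

In particular $\sigma<1$, by AM–GM. From (2),

$$0\preceq H=M-\lambda\|y\|^2I+\rho\sigma^2yy^\top\preceq M-\rho\sigma\|y\|^2I.$$

Hence $\rho\sigma\|y\|^2M^{-1}\preceq I$. Here $M^{-1}=\frac12\sum_j(d_j^\star)^2y_jy_j^\top$, and $z_j^\top y=1$ gives $(d_j^\star)^2\|y\|^2\ge1/t_j$. Therefore

$$\rho\sigma\sum_j\frac{y_jy_j^\top}{t_j}\preceq2I.\tag{17}$$

We draw two consequences from (17). Let $t=\max(t_1,t_2,t_3)$. Since $y_j=Qy_j^\star/x_j$ and $\sum_jy_j^\star y_j^{\star\top}$ has largest eigenvalue $1/\mu$,

$$\sigma\le t^2/6.\tag{18}$$

Testing (17) on $y$ and using (16) gives

$$\sum_{j=1}^3\frac{(t_j-1)^2}{t_j}\le2(1+\sigma)\Big(3-\sum_{j=1}^3t_j\Big).\tag{19}$$

As $\sigma<1$, inequality (19) implies $\sum_j(5t_j+1/t_j)\le18$. Each summand is at least $2\sqrt5$, and $5\sqrt3+1/\sqrt3+4\sqrt5>18$. Hence $t<\sqrt3$. By (18), $\sigma<\frac12$, and (19) improves to

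$$\sum_{j=1}^3(4t_j+1/t_j)\le15.\tag{20}$$

Remove one entry equal to $t$ from $(t_1,t_2,t_3)$. The other two have geometric mean $c=\sigma/\sqrt t\le t^{3/2}/6<\frac12$. They contribute at least $8c+2/c$ to (20), and this function decreases on $(0,\frac12]$. The left side of (20) is therefore at least

$$\big(4t+8t^{-3/2}\big)+\big(\tfrac43t^{3/2}+4t^{-3/2}\big)+\frac1t.$$

By AM–GM, the first bracket is at least $5\big((4/3)^3\cdot4^2\big)^{1/5}>10$, and the second is at least $8/\sqrt3>\frac92$. Also $1/t>\frac12$. This contradicts (20). ∎

**Theorem 2.** *Let $n=3$, and prescribe the legs and the bearing gains.*

1. *If the ratios $K_j/d_j^\star$ are all equal, every tetrahedron with these legs is securable.*
2. *Otherwise, some tetrahedron with these legs is unsecurable.*

*Statement 1 also holds for triangles, and statement 2 holds in every dimension $n\ge3$. In particular, with a common bearing gain, all tetrahedra with given legs are securable if and only if the legs are equal.*

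*Proof.* For statement 1, multiply the gains (13) by $\ell^3$. The target is stable by Proposition 4, and it is the only equilibrium configuration by Lemma 6. For large $\ell$, Lemmas 7 and 1 make every moving configuration with clearance $r_0/\ell$ unstable. Now apply (3). Statement 2 is Lemma 5. ∎

Table 1 collects the results.

| Shapes | Condition | Outcome at large size |
|---|---|---|
| Thin triangles, $r>1$ | $\kappa r(2-r)>2r-1$ | Unsecurable |
| Thin triangles, $r>1$ | $\kappa r(2-r)<2r-1$ | Securable |
| All triangles and tetrahedra | $K_j/d_j^\star$ all equal | Securable |
| Simplices with given legs, $n\ge3$ | $K_j/d_j^\star$ not all equal | Some shape is unsecurable |

*Table 1: Summary of Theorems 1 and 2.*

## 7 Numerical Example

Suppose that one bearing gain is 25% larger than the other, and that the robot with the smaller gain has a leg 10% longer. Then $\kappa r(2-r)=1.2375>1.2=2r-1$, so all sufficiently thin triangles with these legs are unsecurable.

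Instability of the target alone already occurs at moderate parameter values. We take the legs $10$ and $15$ and the gains $k_1=k_2=3$ and $K_2=48$ from the simulations in [4]. We set $K_1=60$ and $z_1^{\star\top}z_2^\star=149$, so that $\theta^\star\approx6.6^\circ$. At the target,

$$\beta_1=6,\qquad\beta_2=3.2,\qquad\rho=\frac{299}2K_{\rm A},\qquad[y_i^\top y_j]=\frac1{299}\begin{bmatrix}225&-149\\-149&100\end{bmatrix}.$$

Moreover, $\det(sI+M)=s^2+1950s+10764$ and $\operatorname{adj}(M)y=456y_1-294y_2$. Proposition 2 gives

$$\chi(s)=(s+6)(s+3.2)\Big(s^2+1950s+10764+\rho\,q(s)^\top(sy+456y_1-294y_2)\Big),$$

where $q(s)=\sum_j(sy_j+\beta_jz_j/d_j^2)/(s+\beta_j)$. The coefficient of $s$ in $\chi$ is exactly

$$136468.8-54275.728\,K_{\rm A}.$$

A real monic polynomial with a negative coefficient has a root in $\mathbb C_+$. The target is thus unstable for every gain ratio $R_{\rm Ad}=K_{\rm A}/3\ge0.84$. This includes the whole range $R_{\rm Ad}\ge1$ suggested by the simulations of [4], which used a common bearing gain. Without the area term, the same target is stable by (5).

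## 8 Conclusions & Future Work

The quadratic signed area or volume term cannot always lift the size limit of heterogeneous gradient control, because it can destabilize the target before it destabilizes the mirror image. In the plane, any mismatch of the bearing gains produces such shapes. In space they exist even with a common gain, for every choice of unequal legs. Making the bearing gains proportional to the legs removes the obstruction for triangles and tetrahedra, in the steady-state sense of Section 3.1.

These limits concern the control law (1), and other uses of the sign of $A$ may avoid them. We have not decided the equality case of Theorem 1, or whether proportional gains secure every simplex when $n\ge4$. It also remains open which secured targets attract almost all initial conditions.
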